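# Sharp Error Bounds for a Primal-Dual OPF Algorithm with Inexact Gradient Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual algorithms for alternating-current optimal power flow (AC-OPF) in large networks run on approximate voltage gradients. Liang, Zhou, and Zhao bounded the resulting error. Their bound requires dual regularization, and for a fixed region of initial points it stays above a positive constant, however accurate the gradients are. In this paper, we determine the worst-case order of the error of the same algorithm. With gradient error $e_1$ and regularization factor $\epsilon\ge 0$, the injections end within $O(e_1\sqrt{\ln(1/e_1)}+\sqrt\epsilon)$ of the optimum. The constants are explicit, the step sizes are fixed, and no rank condition is imposed. A family of AC networks shows that this order, including the logarithm, is optimal. We also bound cost and voltage violation, and give conditions for convergence to a point and for a guarantee relative to the global optimum.

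## Nomenclature

| Symbol | Meaning |
|---|---|
| $u,\ v(u)$ | Controllable injections and squared voltage magnitudes |
| $\mu=(\underline\mu,\overline\mu)$ | Multipliers of the lower and upper voltage limits |
| $\sigma,\ \eta=\nu\sigma$ | Primal and dual step sizes |
| $e_1,\ \epsilon$ | Gradient error bound and regularization factor |
| $z^*=(u^*,\mu^*)$ | Reference KKT point |
| $f^*,\ M_\mu$ | The cost $f(u^*)$ and the Euclidean norm of $\mu^*$ |

## I. Introduction

Optimal power flow (OPF) chooses the injections of controllable devices so that cost is minimized and all voltages respect their limits. In three-phase distribution networks with thousands of nodes, primal-dual gradient algorithms are attractive because their updates can be shared among regional controllers [1], [2]. The voltages in these updates are measured or computed by a power-flow solver, but their gradients come from a simplified model. To choose that model, one needs to know how far a gradient error of size $e_1$ can move the injections from the optimum.

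Stability and robustness of such algorithms have been obtained in three main ways. The first regularizes the Lagrangian to obtain a contraction [3]–[5]. The second replaces the voltage limits by penalties, which gives an error linear in $e_1$ when the resulting operator is strongly monotone [6]. The third restricts the constraints. Input-to-state stability is known for affine equalities without projections [7], and exponential or input-to-state stability is known for affine inequalities of full row rank [8], [9]. The constants then deteriorate with the smallest nonzero singular value of the constraint matrix. This is a drawback in feeders, where adjacent buses have nearly parallel voltage gradients. Other results concern inexact dual methods with inner minimizations [10], [11], or different algorithms [12].

The closest work is that of Liang, Zhou, and Zhao [1], who extended the contraction argument of [4] to inexact gradients in nonconvex three-phase OPF. As we show below, for a fixed region of initial points, no tuning makes their bound vanish with $e_1$.

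We analyze the same iteration without a contraction. Our Lyapunov function is a min-max envelope of the Lagrangian whose parameter changes along the trajectory. This builds on two ideas from convex minimization: the moving reference point of Zamani and Glineur [13], and the time-varying Moreau envelope of Condat and Richtárik [14], who also credit Grimmer and Shen. The new ingredient is an envelope that works for a saddle-point iteration. Our contributions are:

- We prove an explicit error bound of order $e_1\sqrt{\ln(1/e_1)}+\sqrt\epsilon$ for the actual iterates. It covers $\epsilon=0$, both projections, nonconvex voltage constraints, and nonunique multipliers.
- We prove a matching lower bound on AC networks. The leading constants of the $e_1$-term also match in the limit of small steps and a small neighborhood.
- We show that the long-run excess cost is $O(e_1^2)$ and the violation of the time-averaged voltages is $O(\epsilon)$. For slowly varying gradient errors, regularization of order $e_1^2$ gives convergence to a point.
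- Under a curvature condition, the bounds hold from a cold start and relative to the global optimum.

Section II states the model. Section III explains the limitation of the existing bound and introduces the envelope. Section IV gives the upper bounds, Section V the lower bound, and Section VI concludes.

## II. Modeling and Preliminary Algorithm

### A. OPF Formulation

Consider a three-phase unbalanced network with a fixed slack voltage. The vector $u$ collects the controllable active and reactive injections and ranges over a compact convex set $\mathcal Y$. The nonlinear power flow equations determine the vector $v(u)$ of squared voltage magnitudes. We assume that $v$ and the cost $f$ are twice continuously differentiable near $\mathcal Y$. The OPF problem is

$$\min_{u\in\mathcal Y} f(u)\quad\text{s.t.}\quad g(u):=\begin{bmatrix}\underline v-v(u)\\ v(u)-\overline v\end{bmatrix}\le0. \tag{1}$$

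For $\epsilon\ge0$, its regularized Lagrangian is

$$\mathcal L_\epsilon(u,\mu)=f(u)+\mu^\top g(u)-\tfrac\epsilon2\|\mu\|^2 .$$

Norms are Euclidean for vectors and spectral for matrices. For $z=(u,\mu)$, we write $\|z\|_\nu^2=\|u\|^2+\nu^{-1}\|\mu\|^2$.

Fix a KKT point $z^*$ of (1). Thus $u^*\in\mathcal Y$, $\mu^*\ge0$, $g(u^*)\le0$, $\mu^{*\top}g(u^*)=0$, and $\langle\nabla_u\mathcal L_0(z^*),u-u^*\rangle\ge0$ for all $u\in\mathcal Y$.

### B. Primal-Dual Algorithm with Inexact Gradients

Suppose that $\partial v/\partial u$ is evaluated with an additive error $E(u)$. With $[\cdot]_{\mathcal Y}$ and $[\cdot]_+$ denoting projections, the hierarchical algorithm of [1] carries out the iteration

$$\begin{aligned}u_{t+1}&=\big[u_t-\sigma(\nabla_u\mathcal L_\epsilon(u_t,\mu_t)+\xi_t)\big]_{\mathcal Y},\qquad \xi_t:=E(u_t)^\top(\overline\mu_t-\underline\mu_t),\\ \mu_{t+1}&=\big[\mu_t+\eta(g(u_t)-\epsilon\mu_t)\big]_+ .\end{aligned}\tag{2}$$

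For a radius $\delta>0$, define

$$\mathcal U=\{u\in\mathcal Y:\|u-u^*\|\le\delta\},\qquad \mathcal M=\{\mu\ge0:\|\mu-\mu^*\|\le\sqrt\nu\,\delta\},\qquad M=M_\mu+\sqrt\nu\,\delta .$$

**Assumption 1.** There is $e_1>0$ such that $\|E(u)\|\le e_1$ on $\mathcal U$.

**Assumption 2.** There are $0<m\le L$ and $G>0$ such that $mI\preceq\nabla^2_{uu}\mathcal L_0\preceq LI$ on $\mathcal U\times\mathcal M$ and $\|\partial g/\partial u\|\le G$ on $\mathcal U$.

**Assumption 3.** The step sizes satisfy $\sigma L\le\frac14$, $\eta\epsilon\le\frac14$, and

$$\hat m:=m-\sigma m^2-6\eta G^2>0 .$$

Assumption 2 holds for small $\delta$ whenever $\nabla^2_{uu}\mathcal L_0(z^*)\succ0$. Assumption 3 does not force the steps to shrink with $e_1$ or $\epsilon$.

The natural scale of the error is

$$a:=e_1M/\hat m .$$

Since $\|\overline\mu-\underline\mu\|\le\|\mu\|$ for $\mu\ge0$, we have $\|\xi_t\|\le\hat ma$ on $\mathcal U\times\mathcal M$. The KKT conditions and Assumption 2 give, for $x\in\mathcal U$ and $y\ge0$,

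$$\mathcal L_\epsilon(u^*,y)\le f^*-\tfrac\epsilon2\|y\|^2,\qquad \mathcal L_\epsilon(x,\mu^*)\ge f^*+\tfrac m2\|x-u^*\|^2-\tfrac\epsilon2M_\mu^2 . \tag{3}$$

## III. An Improved Lyapunov Function

### A. Motivation for Improvement

For $\|z_0-z^*\|_\nu\le\delta$ and $\rho<1$, Theorem 1 of [1] gives the asymptotic error radius

$$R_0=\frac{\sqrt2\,\sigma M_\mu(\sqrt2e_1+\epsilon\sqrt\nu)}{1-\rho},$$

where

$$\begin{aligned}\rho^2={}&\max\{(1-\sigma\Delta)^2,(1-\eta\epsilon)^2\}+2\sigma\eta(L_v+e_1)^2\\&+\sigma\sqrt{2\nu}\,\big[(1-\eta\epsilon)(M_v\delta+e_1)+\sigma|\Delta-\nu\epsilon|(L_v+e_1)\big].\end{aligned}$$

Here $\Delta$ is the convexity modulus of $\mathcal L_0(\cdot,\mu^*)$, while $L_v$ and $M_v$ measure the slope and the nonlinearity of $v$ within distance $\delta$ of $u^*$.

**Lemma 1.** If $\rho<1$ and $\eta\epsilon\le1$, then $\epsilon>\sigma L_v^2$ and

$$R_0\ge\frac{M_\mu}{\Delta}\min\Big\{\frac{M_v\delta}2,\ L_v\Big\}.$$

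*Proof:* See Appendix A.

The right-hand side contains none of $e_1,\epsilon,\sigma,\nu$. It is positive whenever the network is nonlinear and a voltage limit has a nonzero multiplier. Thus $R_0$ cannot certify that accurate gradients give an accurate solution, unless the initial point is already accurate.

### B. Min-Max Envelope

Call (2) *truncated* when its projections are taken onto $\mathcal U$ and $\mathcal M$. This is only a device for the proof: we will show that truncation never takes effect. Along a truncated trajectory in $\mathcal U\times\mathcal M$, for $s\in(0,1)$ and $\theta=s\hat m$, define

$$W_t(s)=\min_{y\in\mathcal M}\max_{x\in\mathcal U}\Big\{f^*-\mathcal L_\epsilon(x,y)+\frac\theta2\|u_t-x\|^2+\frac\theta{2\nu}\|\mu_{t+1}-y\|^2\Big\}+\frac\theta{9\nu}\|\mu_{t+1}-\mu_t\|^2. \tag{4}$$

In the classical envelope of a saddle function [15], the two quadratic terms have opposite signs. Here they have the same sign, and the inner problem remains concave because $\theta<m$. Put $\beta=\sigma\hat m\le\frac14$ and

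$$s^+=s+\frac{2\beta s^2(1-s)}{(1+\beta s)(1+s)}\in(s,1),\qquad \Phi(s)=\frac18\ln s+\frac s{1-s}. \tag{5}$$

**Lemma 2.** Under Assumptions 1–3, for all $t\ge0$ and $s\in(0,1)$,

$$W_{t+1}(s^+)-W_t(s)\le\hat ma^2\,[\Phi(s^+)-\Phi(s)].$$

*Proof:* See Appendix B.

For small $s$ the envelope is small everywhere, and for $s$ of order one it controls $\|u_t-u^*\|^2$. Lemma 2 passes from one regime to the other at a logarithmic price.

## IV. Improved Convergence Analysis

### A. Error Bounds

Define the perturbation level and the local dual gap by

$$c=\epsilon M_\mu^2+2\hat ma^2,\qquad D(\mu)=f^*-\min_{x\in\mathcal U}\mathcal L_\epsilon(x,\mu).$$

By (3), $D\ge0$ and $D(\mu^*)=\frac\epsilon2M_\mu^2$. The spread of the nearly optimal multipliers is measured by

$$\delta_*=\max\Big\{\sqrt{32c/\hat m},\ \ \frac2{\sqrt\nu}\max_{\mu\in\mathcal M:\,D(\mu)\le2c}\|\mu-\mu^*\|\Big\}\ \ge 8a. \tag{6}$$

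For $r\ge8a$, let

$$R(r)=\sqrt2\,a+\sqrt{\frac{a^2}2\ln\frac{7r}a+\frac{\epsilon M_\mu^2}{\hat m}} .$$

**Theorem 1.** Suppose that Assumptions 1–3 hold and $\delta_*\le\delta$. Let $u_0\in\mathcal Y$ and $\mu_0\ge0$ satisfy $\delta_0:=\|z_0-z^*\|_\nu\le\delta/7$. Then the iterates of (2) stay in $\mathcal U\times\mathcal M$, and the following hold.

(i) Asymptotically,

$$\limsup_{t\to\infty}\|u_t-u^*\|\le R(\delta_*)\le R(\delta),\qquad \limsup_{t\to\infty}\|\mu_t-\mu^*\|\le\sqrt\nu\,\delta_* .$$

(ii) For every $t\ge0$,

$$\|u_t-u^*\|^2\le\frac{30\,\delta_0^2}{5+\sigma\hat mt}+4R(\delta)^2 .$$

(iii) With $\operatorname{avg}_T=\frac1T\sum_{t=1}^T$ and limits taken as $T\to\infty$,

$$\begin{gathered}\limsup\operatorname{avg}_T\|u_t-u^*\|^2\le a^2+\frac{\epsilon M_\mu^2}{\hat m},\\ \limsup\operatorname{avg}_Tf(u_t)\le f^*+\frac{e_1^2M^2}{2\hat m},\qquad \limsup\big\|[\operatorname{avg}_Tg(u_t)]_+\big\|\le\epsilon M .\end{gathered}$$

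*Proof:* See Appendix C.

With the other constants fixed, $R(\delta)=O(e_1\sqrt{\ln(1/e_1)}+\sqrt\epsilon)$, which removes the floor in Lemma 1. The size of the network enters $R(\delta)$ only through the stated constants. For $\epsilon=0$, the time-averaged squared voltages are asymptotically within their limits despite the gradient error.

Conditioning enters only through the logarithm. If $\epsilon=0$ and $D(\mu)\ge\frac\kappa2\|\mu-\mu^*\|^2$ on $\mathcal M$, then (6) gives $\delta_*/a\le\max\{8,\sqrt{32\hat m/(\nu\kappa)}\}$. The bound $R(\delta_*)$ is then $O(e_1)$, with a gain that grows only like $\sqrt{\ln(1/\kappa)}$ as $\kappa\to0$.

The hypothesis $\delta_*\le\delta$ keeps the multipliers from drifting out of $\mathcal M$. It can be checked in three independent ways.

**Lemma 3.** Let Assumptions 1–3 hold.

(a) If $\mu^*$ is the only multiplier of $u^*$, then $\delta_*\to0$ as $(e_1,\epsilon)\to0$.

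(b) Suppose $g(\hat u)\le-\varsigma\mathbf 1$ for some $\hat u\in\mathcal U$ and $\varsigma>0$. Then $\delta_*\le\delta$ if $32c\le\hat m\delta^2$ and $M_\mu+(f(\hat u)-f^*+2c)/\varsigma\le\sqrt\nu\delta/2$.

(c) Suppose $\epsilon>0$. Then $\delta_*\le\delta$ if $32c\le\hat m\delta^2$ and $M_\mu+2\sqrt{c/\epsilon}\le\sqrt\nu\delta/2$.

*Proof:* See Appendix D.

**Remark 1.** Our hypotheses differ from those of [1], so Theorem 1 does not contain that result verbatim. We bound the Hessian at every multiplier in $\mathcal M$, whereas [1] bounds it at $\mu^*$ and restricts $M_v$. Our numerical constants for the steps and the initial point are also more conservative. In return, $\rho<1$ is replaced by $\delta_*\le\delta$, and the requirement $\epsilon>\sigma L_v^2$ disappears.

### B. Convergence to a Point

Theorem 1 uses only the size of $E$. If $E$ also varies slowly with the operating point, a small regularization removes all oscillation.

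**Theorem 2.** In the setting of Theorem 1, suppose that $E$ is Lipschitz on $\mathcal U$ with constant at most $\hat m/(4M)$, and that $\epsilon\ge2e_1^2/\hat m$. Then $z_t$ converges geometrically to a point $(u_\infty,\mu_\infty)$ with

$$\|u_\infty-u^*\|^2\le a^2+\frac{\epsilon M_\mu^2}{\hat m},\qquad f(u_\infty)\le f^*+\frac{e_1^2M^2}{2\hat m},\qquad \|[g(u_\infty)]_+\|\le\epsilon M .$$

*Proof:* See Appendix E.

For $\epsilon=2e_1^2/\hat m$, both the excess cost and the voltage violation are $O(e_1^2)$.

### C. Global Guarantee

A global sub-optimality bound is listed as future work in [1]. Theorem 1 supplies one when the cost is sufficiently convex relative to the power flow.

**Corollary 1.** Suppose that, on all of $\mathcal Y$,

$$m_fI\preceq\nabla^2f\preceq L_fI,\quad \|\partial g/\partial u\|\le G,\quad \|E\|\le e_1,\quad \Big\|\sum_j\lambda_j\nabla^2v_j\Big\|\le H\|\lambda\|\ \ \text{for all }\lambda .$$

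Let $g(\hat u)\le-\varsigma\mathbf 1$ for some $\hat u\in\mathcal Y$ and $\varsigma>0$. Let $B>0$ satisfy $B\ge(f(\hat u)-\min_{\mathcal Y}f)/\varsigma$. Assume that $m:=m_f-9HB>0$, that Assumption 3 holds with $L=L_f+9HB$, and that

$$\sqrt\nu\operatorname{diam}\mathcal Y\le\frac B2,\qquad \epsilon+\frac{162e_1^2}{\hat m}\le\min\Big\{\frac\varsigma B,\frac{2\hat m}\nu\Big\}.$$

Then (1) has a unique global minimizer $u^*$. Theorem 1 applies to it with $\delta=8B/\sqrt\nu$ and $M\le9B$, for $\mu_0=0$ and every $u_0\in\mathcal Y$.

*Proof:* See Appendix D.

## V. Worst-Case Networks

Fix $0<m<L$ and positive $G,M_\mu,\delta,\sigma,\nu$ with $\sigma L\le\frac14$ and $\hat m>0$. Let $\operatorname{Err}(e_1,\epsilon)$ be the supremum of $\limsup_t\|u_t-u^*\|$ over all networks, OPF data, gradient errors, and initial points that satisfy the hypotheses of Theorem 1 with these constants.

**Theorem 3.** As $(e_1,\epsilon)\to0$,

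$$\operatorname{Err}(e_1,\epsilon)=\Theta\big(e_1\sqrt{\ln(1/e_1)}+\sqrt\epsilon\big).$$

If moreover $\epsilon=o(e_1^2\ln(1/e_1))$, in particular if $\epsilon=0$, then

$$\frac{M_\mu}m-o(1)\ \le\ \frac{\operatorname{Err}(e_1,\epsilon)}{e_1\sqrt{\frac12\ln(1/e_1)}}\ \le\ \frac M{\hat m}+o(1). \tag{7}$$

The lower bounds hold on resistive star networks with exact AC power flow, separable quadratic costs, and infinitely differentiable, time-invariant $E$.

*Proof:* See Appendix F.

The ratio of the two constants in (7) tends to one as $\sigma m$, $\eta G^2/m$, and $\sqrt\nu\delta/M_\mu$ tend to zero. Hence the coefficient $\frac12$ of the logarithm in $R$ cannot be reduced.

In the worst-case network, the multipliers of $O(\ln^2(1/e_1))$ buses relax on widely different time scales. The gradient error displaces the slow ones first and the fast ones last, so that all displacements are present at once. This mechanism is familiar from the failure of maximal regularity in the supremum norm [16]. The error $E$ is chosen adversarially within the norm bound assumed in [1]. We do not claim that the particular gradient formula of [1] attains the worst case.

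## VI. Conclusion

We determined the worst-case error of the primal-dual OPF iteration with inexact gradients to be $\Theta(e_1\sqrt{\ln(1/e_1)}+\sqrt\epsilon)$. The upper bound needs neither regularization nor a rank condition. The logarithm disappears in mean square, and also under mild regularization when the error varies slowly. It remains open whether the logarithm can occur for slowly varying errors when $\epsilon=0$.

## Appendix A: Proof of Lemma 1

Let $\omega=\min\{\Delta,\nu\epsilon\}$. Since $1>\rho\ge1-\sigma\omega$, we have $\omega>0$ and

$$R_0\ge\sqrt2M_\mu\epsilon\sqrt\nu/\omega\ge\sqrt2M_\mu\max\{\nu^{-1/2},\sqrt{\epsilon/\Delta}\}.$$

The maximum in $\rho^2$ is at least $1-2\sigma\omega$. Hence $\rho<1$ implies

$$\sqrt{2\nu}(1-\eta\epsilon)M_v\delta+2\eta L_v^2<2\omega .$$

In particular $\eta L_v^2<\nu\epsilon$, that is, $\epsilon>\sigma L_v^2$. If $\eta\epsilon\le\frac12$, then $\sqrt{2\nu}M_v\delta<4\Delta$, so $R_0\ge M_\mu M_v\delta/(2\Delta)$. Otherwise $\epsilon>1/(2\eta)>L_v^2/(2\Delta)$, so $R_0\ge M_\mu L_v/\Delta$. ∎

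## Appendix B: Proof of Lemma 2

From now on, write $\mathcal L=\mathcal L_\epsilon$ and $d_t=\|\mu_{t+1}-\mu_t\|$. Given $x\in\mathcal U$ and $y\in\mathcal M$, write $X_t=\|u_t-x\|$ and $Y_t=\|\mu_t-y\|$.

*Step 1: Basic inequalities.* Assumption 2 and the primal projection give

$$\mathcal L(u_{t+1},\mu_t)-\mathcal L(x,\mu_t)\le\langle\nabla_u\mathcal L(z_t),u_{t+1}-x\rangle+\tfrac L2\|u_{t+1}-u_t\|^2-\tfrac m2X_t^2,$$

$$\langle\nabla_u\mathcal L(z_t)+\xi_t,u_{t+1}-x\rangle\le\tfrac1{2\sigma}\big(X_t^2-X_{t+1}^2-\|u_{t+1}-u_t\|^2\big).$$

Replacing $\mu_t$ by $\mu_{t+2}$ on the left of the first inequality adds $\langle\mu_{t+2}-\mu_t,g(u_{t+1})-g(x)\rangle$. Since $\sigma L\le\frac14$,

$$\begin{aligned}\mathcal L(u_{t+1},\mu_{t+2})-\mathcal L(x,\mu_{t+2})\le{}&\frac{1-\sigma m}{2\sigma}X_t^2-\frac{X_{t+1}^2}{2\sigma}-\frac3{8\sigma}\|u_{t+1}-u_t\|^2\\&+G(d_t+d_{t+1})X_{t+1}-\langle\xi_t,u_{t+1}-x\rangle .\end{aligned}\tag{8}$$

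The projection that defines $\mu_{t+2}$ gives

$$\begin{aligned}\tfrac1\eta\langle\mu_{t+2}-\mu_{t+1},\mu_{t+2}-y\rangle&\le\langle g(u_{t+1})-\epsilon\mu_{t+1},\mu_{t+2}-y\rangle\\&=\mathcal L(u_{t+1},\mu_{t+2})-\mathcal L(u_{t+1},y)+\tfrac\epsilon2(d_{t+1}^2-Y_{t+1}^2).\end{aligned}\tag{9}$$

*Step 2: Choice of $x$ and $y$.* Put $\theta=s\hat m$, $\theta^+=s^+\hat m$, and $h=\sigma\theta/(1-\sigma\theta)$. Then

$$\sigma\theta\le\tfrac14,\qquad \theta(1+h)=h/\sigma,\qquad \theta^+\le\theta(1+2\sigma\theta)\le\theta(1+h)^2 .$$

Let $y_0$ attain the minimum in $W_t(s)$, and set $y=(y_0+h\mu_{t+2})/(1+h)\in\mathcal M$. Let $x$ minimize $\mathcal L(\cdot,y)-\frac{\theta^+}2\|u_{t+1}-\cdot\|^2$ over $\mathcal U$. This function is $(m-\theta^+)$-strongly convex, so comparison with its value at $u_{t+1}$ yields

$$\mathcal L(x,y)\le\mathcal L(u_{t+1},y)+(\theta^+-\tfrac m2)X_{t+1}^2. \tag{10}$$

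Evaluating (4) at $(x,y)$ bounds $W_{t+1}(s^+)$ from above. Evaluating it at $(x,y_0)$ bounds $W_t(s)$ from below. Hence $[W_{t+1}(s^+)-W_t(s)]/h\le T_1+T_2+T_3+T_4$, where

$$T_1=\frac{\mathcal L(x,y_0)-\mathcal L(x,y)}h,\qquad T_2=\frac{\theta^+X_{t+1}^2-\theta X_t^2}{2h},$$

$$T_3=\frac{\theta^+Y_{t+2}^2-\theta\|\mu_{t+1}-y_0\|^2}{2\nu h},\qquad T_4=\frac{\theta^+d_{t+1}^2-\theta d_t^2}{9\nu h}.$$

*Step 3: The four terms.* Concavity of $\mathcal L(x,\cdot)$ and (10) give

$$T_1\le\mathcal L(x,y)-\mathcal L(x,\mu_{t+2})\le\mathcal L(u_{t+1},y)-\mathcal L(x,\mu_{t+2})+(\theta^+-\tfrac m2)X_{t+1}^2 .$$

Next, $\mu_{t+1}-y_0=(1+h)(\mu_{t+2}-y)-(\mu_{t+2}-\mu_{t+1})$. Expanding the square and then using (9) and $\eta\epsilon\le\frac14$,

$$\begin{aligned}T_3&\le\tfrac1\eta\langle\mu_{t+2}-\mu_{t+1},\mu_{t+2}-y\rangle-\frac{1-\sigma\theta}{2\eta}d_{t+1}^2\\&\le\mathcal L(u_{t+1},\mu_{t+2})-\mathcal L(u_{t+1},y)-\frac{d_{t+1}^2}{4\eta}.\end{aligned}$$

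Since $\theta/(\nu h)=(1-\sigma\theta)/\eta$ and $(1+2\sigma\theta)(1-\sigma\theta)\le\frac98$,

$$T_4\le\frac{d_{t+1}^2}{8\eta}-\frac{d_t^2}{12\eta}.$$

The Lagrangian terms in the bounds for $T_1$ and $T_3$ add up to the left side of (8). Define

$$\phi:=(\theta^+-\theta)\Big(1+\frac1{2h}\Big)=\hat m\frac{s(1-s)}{1+s}.$$

Using $\frac\theta{2h}=\frac1{2\sigma}-\frac\theta2$, we obtain

$$\begin{aligned}\sum_{i=1}^4T_i\le{}&\Big(\phi-\frac{m-\theta}2\Big)X_{t+1}^2+\hat maX_{t+1}\\&-\frac{m-\theta}2X_t^2-\frac3{8\sigma}\|u_{t+1}-u_t\|^2\\&+G(d_t+d_{t+1})X_{t+1}-\frac{d_t^2}{12\eta}-\frac{d_{t+1}^2}{8\eta}.\end{aligned}$$

Because $X_t^2\ge X_{t+1}^2-2X_{t+1}\|u_{t+1}-u_t\|$, the second line is at most $(\sigma m^2-\frac{m-\theta}2)X_{t+1}^2$. The third line is at most $5\eta G^2X_{t+1}^2$. Since $\hat m-\theta-\phi=\hat m\frac{1-s}{1+s}$,

$$\sum_{i=1}^4T_i\le-\hat m\frac{1-s}{1+s}X_{t+1}^2+\hat maX_{t+1}\le\hat ma^2\frac{1+s}{4(1-s)} .$$

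*Step 4: Comparison with $\Phi$.* By (5) and $h=\beta s/(1-\beta s)$,

$$h\frac{1+s}{4(1-s)}=\frac{s^+-s}8\cdot\frac{1+\beta s}{1-\beta s}\Big[\frac1s+\frac4{(1-s)^2}\Big].$$

From $\beta\le\frac14$ we get

$$\frac{1+\beta s}{(1-\beta s)s}\le\frac1s+\frac23,\qquad \frac1s\le\frac1{s^+}+\frac12,\qquad \frac{1+\beta s}{1-\beta s}\le\frac53 .$$

Therefore

$$h\frac{1+s}{4(1-s)}\le\frac{s^+-s}8\Big[\frac1{s^+}+\frac8{(1-s)^2}\Big]\le\Phi(s^+)-\Phi(s).\qquad∎$$

## Appendix C: Proof of Theorem 1

Run the truncated iteration from $z_0$, and put $r_t=\max\{\|u_t-u^*\|,\|\mu_t-\mu^*\|/\sqrt\nu\}\le\delta$.

*Step 1: Summation over a window.* Fix $s_0\in(0,1)$. By the intermediate value theorem, there is a decreasing positive sequence $(s_k)$ with $s_{k+1}^+=s_k$. From (5),

$$\frac1s-\frac1{s^+}=\frac{2\beta(1-s)}{1+s+\beta s(3-s)},\qquad\text{so}\qquad \tfrac45\beta(1-s_0)\le\frac1{s_{k+1}}-\frac1{s_k}\le\frac12. \tag{11}$$

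For $\tau>0$, let $k_\tau$ be the first index with $s_k\le\tau$. By (11), it is finite, and $s_0/s_k\le1+s_0/\tau$ for all $k\le k_\tau$. Summing Lemma 2 over the last $k=\min\{t,k_\tau\}$ steps gives

$$W_t(s_0)\le W_{t-k}(s_k)+\hat ma^2\Big[\frac18\ln\Big(1+\frac{s_0}\tau\Big)+\frac{s_0}{1-s_0}\Big]. \tag{12}$$

*Step 2: Bounds on the envelope.* Take $x=u^*$ in (4) and use (3), or drop the primal quadratic term. This gives, respectively,

$$W_t(s)\ge\frac\theta2\|u_t-u^*\|^2,\qquad W_t(s)\ge\min_{y\in\mathcal M}\Big\{D(y)+\frac\theta{2\nu}\|\mu_{t+1}-y\|^2\Big\}. \tag{13}$$

For $s\le\frac12$, we have $\frac\theta2\|u_t-x\|^2\le\theta\|u_t-u^*\|^2+\frac m2\|x-u^*\|^2$. Taking $y=\mu^*$ and using (3),

$$\begin{aligned}W_t(s)&\le\frac\epsilon2M_\mu^2+\theta\Big[\|u_t-u^*\|^2+\frac{\|\mu_{t+1}-\mu^*\|^2}{2\nu}+\frac{d_t^2}{9\nu}\Big]\\&\le\frac\epsilon2M_\mu^2+2\theta\max\{r_t,r_{t+1}\}^2.\end{aligned} \tag{14}$$

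Since $\mu^*$ is the projection of $\mu^*+\eta g(u^*)$ onto $\mathcal M$,

$$\|\mu_1-\mu^*\|\le\|\mu_0-\mu^*\|+\eta G\|u_0-u^*\|+\eta\epsilon M_\mu .$$

Assumption 3 gives $\eta^2G^2/\nu\le\frac1{24}$ and $\eta^2\epsilon^2/\nu\le\sigma\epsilon/4$. By Cauchy–Schwarz, $\|\mu_1-\mu^*\|^2/\nu\le\frac94(\delta_0^2+\sigma\epsilon M_\mu^2/4)$. Insert this and $d_0^2\le2\|\mu_1-\mu^*\|^2+2\|\mu_0-\mu^*\|^2$ into the first line of (14). For $s\le\frac12$, we get

$$W_0(s)\le\epsilon M_\mu^2+3\theta\delta_0^2. \tag{15}$$

*Step 3: Confinement.* Let $r\in[\delta_*,\delta]$. Take $s_0=16c/(\hat mr^2)\le\frac12$ and $\tau=s_0/128$. We claim that

$$W_t(s_0)<2c\quad\Longrightarrow\quad\|u_t-u^*\|<r/2\ \text{ and }\ \|\mu_{t+1}-\mu^*\|<\sqrt\nu\,r. \tag{16}$$

The first conclusion follows directly from (13). For the second, the minimizer $y$ in (13) has $\|\mu_{t+1}-y\|<\sqrt\nu r/2$ and $D(y)<2c$. Then $\|y-\mu^*\|\le\sqrt\nu r/2$ by (6).

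The bracket in (12) is at most $\frac18\ln129+1<2$. Thus $W_t(s_0)<2c$ whenever $W_{t-k}(s_k)\le\epsilon M_\mu^2+c$. This last inequality holds in two cases:

- by (14), if $k=k_\tau$ and $r_{t-k},r_{t-k+1}\le2r$;
- by (15), if $k=t$ and $r=\delta$, since $48c\,\delta_0^2/\delta^2\le c$.

For $r=\delta$, one of the two cases applies at every $t$. Hence $r_t<\delta$ for all $t$, and the ball constraints are inactive in every projection. By convexity, the projections onto $\mathcal U$ and $\mathcal M$ equal those onto $\mathcal Y$ and the nonnegative orthant. The truncated trajectory is therefore the trajectory of (2).

Now apply the first case and (16) successively with $r=\max\{2^{-j}\delta,\delta_*\}$ for $j=1,2,\dots$. After finitely many rounds, we conclude that $r_t\le\delta_*$ for all large $t$. This proves the dual bound in (i).

*Step 4: Primal bounds.* Let $r\in\{\delta_*,\delta\}$, $s_0\in(0,1)$, and $\tau=a^2/(16r^2)$. Suppose that $k=k_\tau$ and $r_{t-k},r_{t-k+1}\le r$. Then (14) gives $W_{t-k}(s_k)\le\frac\epsilon2M_\mu^2+\hat ma^2/8$. Also $1+s_0/\tau\le17r^2/a^2$ and $1+\ln17\le2\ln7$. Hence (12) and (13) yield

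$$\|u_t-u^*\|^2\le\frac1{s_0}\Big[\frac{a^2}2\ln\frac{7r}a+\frac{\epsilon M_\mu^2}{\hat m}\Big]+\frac{2a^2}{1-s_0}. \tag{17}$$

The minimum of the right side over $s_0$ is $R(r)^2$. Taking $r=\delta_*$ and $t$ large proves (i).

For (ii), take $r=\delta$ and $s_0=\frac12$. If $t\ge k_\tau$, then (17) is at most $2R(\delta)^2$. Otherwise $k=t$, and (12), (13), (15) give

$$\|u_t-u^*\|^2\le12s_t\delta_0^2+\frac{4\epsilon M_\mu^2}{\hat m}+a^2\ln\frac{7\delta}a+4a^2\le12s_t\delta_0^2+4R(\delta)^2 .$$

By (11), $12s_t\le30/(5+\beta t)$, which proves (ii).

*Step 5: Averages.* By Step 3, inequality (9) holds for every $y\ge0$. Define

$$P_t=\frac{1-\sigma m}{2\sigma}X_t^2+\frac{1-\eta\epsilon}{2\eta}Y_{t+1}^2+\frac{d_t^2}{6\eta}\ge0 .$$

The left side of (9) equals $(Y_{t+2}^2-Y_{t+1}^2+d_{t+1}^2)/(2\eta)$. Add (8) and (9), and use $G(d_t+d_{t+1})X_{t+1}\le(d_t^2+d_{t+1}^2)/(6\eta)+3\eta G^2X_{t+1}^2$. The result is

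$$\mathcal L(u_{t+1},y)-\mathcal L(x,\mu_{t+2})\le P_t-P_{t+1}-\frac{\hat m}2X_{t+1}^2-\frac\epsilon2Y_{t+2}^2-\langle\xi_t,u_{t+1}-x\rangle. \tag{18}$$

For $x=u^*$, this and (3) imply $\mathcal L(u_{t+1},y)\le f^*+P_t-P_{t+1}+\hat ma^2/2$. Averaging with $y=0$ gives the cost bound. Averaging with $y=\mu^*$ and using (3) gives the mean-square bound. Finally, (2) implies $g(u_t)\le(\mu_{t+1}-\mu_t)/\eta+\epsilon\mu_t$ componentwise. Averaging and using $\|\mu_t\|\le M$ gives the last bound. ∎

## Appendix D: Proofs of Lemma 3 and Corollary 1

*Lemma 3.* For (a), let $D_0$ be the function $D$ with $\epsilon=0$. It is continuous, and $0\le D_0\le D$. If $D_0(\mu)=0$, then

$$f^*=\min_{\mathcal U}\mathcal L_0(\cdot,\mu)\le\mathcal L_0(u^*,\mu)\le f^* .$$

So $\mu^\top g(u^*)=0$, and $u^*$ minimizes $\mathcal L_0(\cdot,\mu)$ locally on $\mathcal Y$. Thus $\mu$ is a multiplier, and $\mu=\mu^*$. By compactness of $\mathcal M$, the sets $\{D_0\le2c\}$ shrink to $\mu^*$ as $c\to0$.

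For (b), we use the standard Slater estimate (see, e.g., [17]), which here reads $D(\mu)\ge f^*-f(\hat u)+\varsigma\|\mu\|$. For (c), inequality (3) gives $D(\mu)\ge\frac\epsilon2\|\mu\|^2$. In both cases, $D(\mu)\le2c$ implies $\|\mu-\mu^*\|\le\|\mu\|+M_\mu\le\sqrt\nu\delta/2$. ∎

*Corollary 1.* On $\mathcal Y\times\{\mu\ge0:\|\mu\|\le9B\}$, we have $mI\preceq\nabla^2_{uu}\mathcal L_0\preceq LI$. So $\mathcal L_0$ has a saddle point $(u^*,\mu^*)$ on this compact convex set. It satisfies

$$\min_{\mathcal Y}f\le\mathcal L_0(u^*,0)\le\mathcal L_0(\hat u,\mu^*)\le f(\hat u)-\varsigma\|\mu^*\|,$$

so $M_\mu\le B$. The norm constraint is therefore inactive, and the saddle point is a KKT point.

With $\delta=8B/\sqrt\nu$, we have $\mathcal U=\mathcal Y$ and $M\le9B$, so Assumption 2 holds. By (3) with $\epsilon=0$, every feasible $u$ has $f(u)\ge f^*+\frac m2\|u-u^*\|^2$. Hence $u^*$ is the unique global minimizer. The hypotheses give $c\le\min\{\varsigma B,\hat m\delta^2/32\}$, so Lemma 3(b) applies. Finally, $\delta_0^2\le5B^2/(4\nu)\le\delta^2/49$. ∎

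## Appendix E: Proof of Theorem 2

By Brouwer's theorem, the truncated iteration has a fixed point $(x,y)$. Put $\xi=E(x)^\top(\overline y-\underline y)$. Then $x$ minimizes $\mathcal L(\cdot,y)+\langle\xi,\cdot\rangle$ over $\mathcal U$, and $y$ maximizes $\mathcal L(x,\cdot)$ over $\mathcal M$. Hence the left side of (18) is at least $\frac m2X_{t+1}^2+\frac\epsilon2Y_{t+2}^2-\langle\xi,u_{t+1}-x\rangle$, and

$$\hat mX_{t+1}^2+\epsilon Y_{t+2}^2\le P_t-P_{t+1}+\|\xi_t-\xi\|X_{t+1}.$$

We have $\|\xi_t-\xi\|\le\frac{\hat m}4X_t+\sqrt2e_1Y_t$. Young's inequality and $e_1^2/\epsilon\le\hat m/2$ give

$$\tfrac38\hat mX_{t+1}^2+\epsilon Y_{t+2}^2\le P_t-P_{t+1}+\tfrac18\hat mX_t^2+\tfrac\epsilon2Y_t^2 .$$

Summing from $t=T$ and letting the upper limit tend to infinity,

$$\frac{\hat m}4\sum_{t\ge T+1}X_t^2+\frac\epsilon2\sum_{t\ge T+2}Y_t^2\le P_T+\frac{\hat m}8X_T^2+\frac\epsilon2(Y_T^2+Y_{T+1}^2).$$

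So $S_T=\sum_{t\ge T}(X_t^2+Y_t^2)$ is finite. Since $d_T\le Y_T+Y_{T+1}$, it satisfies $S_{T+2}\le C(S_T-S_{T+2})$ with $C$ independent of $T$. Thus $z_t\to(x,y)$ geometrically. The three bounds follow from Theorem 1(iii). ∎

## Appendix F: Proof of Theorem 3

The upper bounds follow from $\operatorname{Err}\le R(\delta)$. For the lower bounds, put $\Lambda=\ln(1/e_1)$.

*The network.* Connect $n$ single-phase buses directly to a slack bus of voltage $1$. Line $i$ has resistance $\gamma_i/2$ and zero reactance, where $0<\gamma_1\le\dots\le\gamma_n=o(1)$. Reactive injections are zero, and the active injections $u$ lie in $\mathcal Y=[-1,1]^n$. The high-voltage solution of the power flow equation $V_i(V_i-1)=\gamma_iu_i/2$ gives

$$v_i=\varphi(\gamma_iu_i),\qquad \varphi(p)=\tfrac12\big(1+p+\sqrt{1+2p}\big).$$

Here $\varphi(0)=\varphi'(0)=1$, and $|\varphi''|\le1$ near $0$. Set

$$\underline v_i=\tfrac12,\qquad \overline v_i=1,\qquad \underline\mu^*=0,\qquad \overline\mu_i^*=\frac{M_\mu}{\sqrt n},\qquad f(u)=\frac{m+M\gamma_n^2}2\|u\|^2-\sum_i\gamma_i\overline\mu_i^*u_i .$$

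Then $(0,\mu^*)$ is a KKT point with $f^*=0$, and Assumption 2 holds once $\gamma_n$ is small.

For $\mu\in\mathcal M$, let $w=\nabla_u\mathcal L_0(0,\mu)=\operatorname{Diag}(\gamma)(\overline\mu-\overline\mu^*-\underline\mu)$. For small $\gamma_n$, the point $-w/L$ lies in $\mathcal U$. Evaluating $\mathcal L$ there gives

$$D(\mu)\ge\tfrac12\|\underline\mu\|+\frac{\gamma_1^2}{2L}\|\overline\mu-\overline\mu^*-\underline\mu\|^2,\qquad\text{and hence}\qquad \delta_*=O(\sqrt c/\gamma_1). \tag{19}$$

**Case 1: $\epsilon\le e_1^2\Lambda$.** We prescribe a periodic trajectory and then construct an error $E$ that produces it. Fix $\alpha\in(0,1)$.

*Step 1: A profile.* In $L^2((-\infty,0),dp/|p|)$, the functional $\zeta\mapsto\int\zeta(p)e^pdp$ has norm $(\int_{-\infty}^0|p|e^{2p}dp)^{1/2}=\frac12$. By density, there is $\zeta_-\in C_c^\infty(-\infty,0)$ with

$$\int\frac{\zeta_-(p)^2}{|p|}dp\le1,\qquad \int\zeta_-(p)e^pdp\ge\frac\alpha2 .$$

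Choose $\zeta_+\in C_c^\infty(0,\infty)$ with $\int\zeta_+^2\,dp/p\le1$ and $\int(\zeta_-+\zeta_+)e^pdp=0$. A small negative bump far to the right has both properties. Put $\zeta=\zeta_-+\zeta_+$ and

$$\psi(p)=e^{-p}\int_{-\infty}^p\zeta(q)e^qdq .$$

Then $\psi\in C_c^\infty(\mathbb R)$, $\psi+\psi'=\zeta$, and $-\psi'(0)=\psi(0)\ge\alpha/2$.

*Step 2: The trajectory.* Let $n=\lceil\Lambda^2\rceil$, and let $(\gamma_i)$ be the geometric progression from $\gamma_1=e_1\Lambda^2$ to $\gamma_n=1/\Lambda$. Since $c=O(e_1^2\Lambda)$, (19) gives $\delta_*=o(1)$. Put

$$\lambda_i=\eta\gamma_i^2/m,\qquad \ell=\ln(\lambda_{i+1}/\lambda_i),\qquad A=\alpha e_1M_\mu\sqrt\ell .$$

Then $n\ell\sim2\Lambda$ and $A\sqrt n=O(e_1\sqrt\Lambda)$. For $t\in\mathbb Z$, define

$$\underline\mu_t=0,\qquad \overline\mu_{t,i}=\overline\mu_i^*+\frac A{\gamma_i}\psi(\lambda_it).$$

All estimates below are uniform in $t$. Since $A/\gamma_1=O(\Lambda^{-5/2})$ and $\overline\mu_i^*\sim M_\mu/\Lambda$, we have $\overline\mu_{t,i}=(1+o(1))\overline\mu_i^*>0$ uniformly in $i$. Define $u_t$ by

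$$\varphi(\gamma_iu_{t,i})-1=\frac{\overline\mu_{t+1,i}-\overline\mu_{t,i}}\eta+\epsilon\overline\mu_{t,i}. \tag{20}$$

Divide the right side by $\gamma_i$. By Taylor's formula, the resulting vector is $\frac Am(\psi'(\lambda_it))_i$ plus a remainder of norm $O(A\sqrt n\gamma_n^2+\epsilon/\gamma_1)=o(e_1)$. Inverting $\varphi$ adds a remainder of norm $O(e_1^2\Lambda)$. With remainders measured in norm,

$$u_t=\frac Am\big(\psi'(\lambda_it)\big)_i+o(e_1),\qquad \|u_t\|=O(e_1\sqrt\Lambda),\qquad \|u_{t+1}-u_t\|=o(e_1). \tag{21}$$

In particular, $u_t\in\mathcal Y$ and $\|z_t-z^*\|_\nu=o(1)$. The dual update in (2) holds by (20), because the lower voltage limits are slack.

*Step 3: The required perturbation.* The primal update holds with

$$\xi_t=(u_t-u_{t+1})/\sigma-\nabla_u\mathcal L(z_t).$$

The $i$th entry of $\nabla_u\mathcal L(z_t)$ is $mu_{t,i}+A\psi(\lambda_it)+O(\gamma_n^2|u_{t,i}|)$. Together with (21), this gives

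$$\xi_t=-A\big(\zeta(\lambda_it)\big)_i+o(e_1).$$

For $t\ne0$, let $F(q)=\zeta(\operatorname{sgn}(t)e^q)^2$, so that $\int F\le1$. The points $\ln(\lambda_i|t|)$ have spacing $\ell$. Hence

$$\sum_i\zeta(\lambda_it)^2\le\frac1\ell\int F+\int|F'|\le\frac{1+o(1)}\ell .$$

For $t=0$ the sum is zero. Therefore, for small $e_1$,

$$\|\xi_t\|\le(\alpha+o(1))e_1M_\mu<e_1\|\overline\mu_t\|. \tag{22}$$

*Step 4: A time-invariant error.* Choose an integer $T\ge3$ such that $\overline\mu_t=\overline\mu^*$ for $|t|\ge T-2$. Extend $(\overline\mu_t)_{-T\le t<T}$ periodically. The pair $(u_t,\xi_t)$ depends only on $\overline\mu_t,\overline\mu_{t+1},\overline\mu_{t+2}$, so it is unchanged for $-T\le t<T$ and becomes periodic.

On $2T$-periodic sequences, the $2T$ linear forms $\overline\mu_{t+1,1}-(1-\eta\epsilon)\overline\mu_{t,1}$ are pairwise different. By (20), an arbitrarily small periodic perturbation of $(\overline\mu_{t,1})$ therefore makes the points $u_t$ of one period distinct. By continuity, it preserves (21) and (22) on that period.

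Choose smooth functions $0\le\chi_t\le1$ with disjoint supports and $\chi_t(u_t)=1$, and set

$$E(u)=\sum_{t=-T}^{T-1}\chi_t(u)\,\frac{\overline\mu_t\,\xi_t^\top}{\|\overline\mu_t\|^2}.$$

Then $\|E\|\le e_1$ and $E(u_t)^\top\overline\mu_t=\xi_t$. The periodic sequence is thus a trajectory of (2) that satisfies all hypotheses of Theorem 1. By (21),

$$\limsup_{t\to\infty}\|u_t-u^*\|\ge\|u_0\|\ge\frac{\alpha A\sqrt n}{2m}-o(e_1)=(\alpha^2-o(1))\frac{M_\mu}m\,e_1\sqrt{\Lambda/2}.$$

Since $\alpha<1$ is arbitrary, this proves the lower bound in (7). As $\sqrt\epsilon\le e_1\sqrt\Lambda$, it also gives the claimed order in Case 1.

**Case 2: $\epsilon>e_1^2\Lambda$.** Take $n=1$, $E=0$, and $\gamma_1=K\sqrt\epsilon$ for a large constant $K$. Here $c=O(\epsilon)$, so (19) gives $\delta_*=O(1/K)$. Consider the points

$$u=\sqrt\epsilon\,p,\qquad \underline\mu=0,\qquad \overline\mu=\frac{\varphi(K\epsilon p)-1}\epsilon=Kp+o(1),\qquad p>0.$$

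They are fixed by the dual update. Locally uniformly in $p$,

$$\nabla_u\mathcal L/\sqrt\epsilon=(m+K^2)p-KM_\mu+o(1).$$

By the intermediate value theorem, (2) has a fixed point with $p=KM_\mu/(m+K^2)+o(1)$. Its multiplier differs from $\mu^*$ by $mM_\mu/(m+K^2)+o(1)$.

Fix $K$ so large that, for small $\epsilon$, we have $\delta_*\le\delta$ and this point lies within $\delta/7$ of $z^*$. The constant trajectory at this point has error $\Omega(\sqrt\epsilon)$. Since $\sqrt\epsilon>e_1\sqrt\Lambda$, this is the claimed order. ∎
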